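# Margin bounds for quadratic networks on modular addition: sharp sample exponents for every $\ell_r$ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed before a large normalized margin forces a two-layer quadratic network to generalize on addition modulo $p$. For the $\ell_\infty$ margin, Mohamadi et al. (2023) proved that $\tilde O(p^{5/3})$ examples suffice. We show that, at a small constant fraction of the best $\ell_\infty$ margin, the answer is $\Theta(p\log p)$. For the entrywise $\ell_r$ norm and widths between $2p$ and $\mathrm{poly}(p)$, the answer is $p^{\alpha(r)}$ up to logarithms, where $\alpha(r)$ equals $3/2$ on $[1,2]$, $1+2/(6-r)$ on $[2,3]$, and $1+2/r$ beyond. The Euclidean margin therefore needs $p^{3/2}$ examples, and $5/3$ is the worst exponent, attained only at $r=3$. Above the threshold, every network of near-maximal margin generalizes. Below it, a few extra neurons can destroy the accuracy of any network, while changing no training logit and only a vanishing fraction of the norm. The lower bounds limit what a margin can certify. They do not show that exact maximizers or particular optimizers fail.

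## 1 Introduction

Networks trained on part of an arithmetic table often fit their training data long before they predict the missing entries. Power et al. (2022) named this behavior grokking. One explanation is that late training increases a normalized margin, and that a large margin implies generalization.

Gromov (2023) observed grokking in two-layer quadratic networks and gave Fourier weights that solve the task. Mohamadi et al. (2023, 2024) proved that permutation-invariant kernels need $\Omega(p^2)$ examples under square loss, whereas quadratic networks of width $O(p)$ with a large $\ell_\infty$-normalized margin need only $\tilde O(p^{5/3})$. Morwani et al. (2024) characterized the maximizers of the $L_{2,3}$ margin on the complete table. Tian (2025) showed that $O(p\log p)$ examples keep the Fourier maxima of a feature-learning energy stable. Huang & Li (2025) obtained $\tilde O(hp)$ at width $h$ by counting parameters, an $\tilde O(p^2)$ margin bound for wide sine networks, and an $\Omega(p)$ lower bound for label-symmetric learners. For quadratic networks of width $\Theta(p)$, the best published margin bound we know remains $\tilde O(p^{5/3})$.

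That bound raises two questions. The first is whether $5/3$ is the right exponent. The second comes from a change of norm in Mohamadi et al. (2023): their theorem controls $\ell_\infty$, but the implicit bias of gradient descent that they invoke is Euclidean (Lyu & Li, 2020). Other optimizers are tied to other norms (Gunasekar et al., 2018; Xie & Li, 2024), so one would like to know how much the norm matters.

We answer both questions by proving matching upper and lower bounds.

| Norm in the margin | Examples needed to certify generalization |
|---|---|
| $\ell_r$, $1\le r\le2$ | $\tilde\Theta(p^{3/2})$ |
| $\ell_r$, $2\le r\le3$ | $\tilde\Theta(p^{1+2/(6-r)})$ |
| $\ell_r$, $3\le r<\infty$ | $\tilde\Theta(p^{1+2/r})$ |
| $\ell_\infty$ | $\Theta(p\log p)$ |
| $L_{2,3}$ | $\tilde\Theta(p^2)$ |

The table is for a fixed target error, widths $2p\le h\le\mathrm{poly}(p)$, and margins comparable to that of the Fourier solution in Appendix A. For finite $r$, the same thresholds hold for margins within a factor $1-o(1)$ of the maximum, at all but a vanishing fraction of widths.

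## 2 Setup

Let $p\ge2$ be any integer. An input is a pair $(a,b)\in\mathbb Z_p^2$, and its label is $a+b$. We keep three disjoint copies of $\mathbb Z_p$, for first inputs, second inputs and classes, and call their elements *tokens*. The network has weights $\theta=(W,V)$, with $W\in\mathbb R^{h\times2p}$ and $V\in\mathbb R^{p\times h}$, and logits

$$f_c(a,b)=\sum_{i=1}^hV_{ci}(W_{ia}+W_{ib})^2 .$$

Its margin at $(a,b)$ is $f_{a+b}(a,b)-\max_{c\ne a+b}f_c(a,b)$. The error $L_0(f)$ is the fraction of all $p^2$ inputs with margin at most $0$. Given $m\ge1$ training examples, $\hat L_\gamma(f)$ is the fraction of them with margin below $\gamma$, and $q_{\min}(\theta)$ is their smallest margin. The upper bounds assume i.i.d. uniform examples. The lower bounds hold for every training set.

Let $\theta_i=(W_i,V_i)\in\mathbb R^{2p}\times\mathbb R^p$ be the weights of neuron $i$. We consider the norms and normalized margins

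$$\|\theta\|_{r,s}=\Big(\sum_i\|\theta_i\|_r^s\Big)^{1/s},\qquad \bar\gamma(\theta)=\frac{q_{\min}(\theta)}{\|\theta\|_{r,s}^3}.$$

The case $r=s$ is the entrywise $\ell_r$ norm, and $(r,s)=(2,3)$ is $L_{2,3}$. We write $\gamma_h^*$ for the maximum of $\bar\gamma$ at width $h$.

Put $\bar r=\min(r,2)$ and $\bar s=\min(s,3)$. Call $(r,s)$ *admissible* if $1\le r<\infty$, $1\le s\le\infty$ and $2\bar s\le3r$. This covers all finite $r=s\geq 1$, and all pairs with $2\le r<\infty$. Define

$$\kappa=\Big(\frac3{\bar s}-\frac1{\bar r}\Big)^{-1},\qquad \alpha=1+\frac\kappa r,\qquad \Gamma_h=h^{3/\bar s-3/s}\,p^{-3/r}. \tag{1}$$

Admissibility gives $0<\kappa\le\bar r$, so $1<\alpha\le2$. The exponents in the table for finite $r$ are values of $\alpha$. Appendix A shows that a Fourier solution has normalized margin $\Omega(\Gamma_h/\log^2p)$. We will also use Hölder's inequality in the form

$$\|\theta\|_{r,\bar s}\le R(\theta):=h^{1/\bar s-1/s}\|\theta\|_{r,s}. \tag{2}$$

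Constants may depend on $(r,s)$ and on nothing else.

## 3 Generalization Bounds

We begin with the $\ell_\infty$ margin.

**Theorem 1.** *Fix $h$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network of width $h$ with $\|\theta\|_\infty\le1$ satisfies*

$$L_0(f)\le\hat L_\gamma(f)+C\,\frac h\gamma\sqrt{\frac{p\log p}m}+C\sqrt{\frac{\log(2/\delta)}m}.$$

With $h=O(p)$ and $\gamma=\Omega(p)$, this is Theorem 1 of Mohamadi et al. (2023) with $p\log p$ in place of $\tilde O(p^{5/3})$. The proof subsamples neurons, following Maurey's method (Pisier, 1981) and its use for voting classifiers by Schapire et al. (1998).

For finite $r$, a few weights can be much larger than the rest, and uniform subsampling fails. We instead sort both the neurons and their entries by size, and subsample each scale at its own rate.

**Theorem 2** (Informal version of Theorem 9)**.** *Let $(r,s)$ be admissible and $p\le h\le\mathrm{poly}(p)$. Given $\tilde O(p^\alpha)$ examples, with high probability every network whose normalized margin is within a polylogarithmic factor of $\gamma_h^*$ has error $o(1)$.*

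In particular, a near-maximal Euclidean margin implies generalization from $\tilde O(p^{3/2})$ examples, with no assumption on individual weights. Both theorems are proved in Appendix B.

## 4 *When* does a large margin fail?

Neither bound can be improved. For $\ell_\infty$ even the logarithm is necessary, although $O(p)$ examples already contain most tokens.

**Theorem 3.** *Let $p$ be sufficiently large and $h\ge p$. For every training set of size $m$, some network of width $h$ has $\|\theta\|_\infty\le1$, $q_{\min}(\theta)\ge h/20$ and*

$$L_0(f)\ge1-\frac{8m}{p\log_2p}-\frac{\log_2p}{\sqrt p}.$$

No network with $\|\theta\|_\infty\le1$ has margin above $8h$, so $h/20$ is a constant fraction of the optimum. For finite $r$ we can start from an arbitrary network and lose almost none of its margin.

**Theorem 4** (Informal version of Theorem 12 and Corollary 13)**.** *Let $(r,s)$ be admissible, $h\ge p$ and $m=o(p^\alpha)$. Any nonzero network can be extended by $o(h)$ neurons so that its training logits are unchanged, its norm grows by a factor $1+o(1)$, and its error becomes $1-o(1)$.*

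*If $m\le p^\alpha/\mathrm{polylog}(p)$, then at all but a vanishing fraction of widths $h\ge2p$, some network with $\bar\gamma\ge(1-o(1))\gamma_h^*$ has error $1-o(1)$.*

The idea is to find a zero-one matrix of rank about $m/p$ that vanishes on the training inputs and equals one on most others. We add a multiple of it to the logit of a single class. The Fourier solution pays for output weights on all $p$ classes, while the new neurons pay for one. This saves a factor $p^{1/r}$ in the cubed norm, which pays for rank up to $p^{\alpha-1}$. Salakhutdinov & Srebro (2010) exploited a related concentration of the norm budget in trace-norm matrix completion under nonuniform sampling.

For entrywise norms, classes with unusually large output weights are the only obstruction.

**Theorem 5** (Informal version of Theorem 10)**.** *Let $1\le r=s<\infty$ and $p\le h\le\mathrm{poly}(p)$. Given $\tilde O(p)$ examples, with high probability every network of near-maximal margin has error $o(1)$ once the $o(p)$ classes with heavy output weights are excluded from its predictions.*

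Theorems 3 and 4 are proved in Appendix C, and Theorem 5 in Appendix B.

## 5 Discussion

The exponent $5/3$ drops to $1$ for the norm in which it was proved, and to $3/2$ for the norm associated with gradient descent. It is nevertheless the smallest exponent valid for all entrywise norms. The $L_{2,3}$ margin, whose maximizers on the full table consist of Fourier neurons, certifies nothing from $o(p^2)$ examples.

Mohamadi et al. (2023) also propose the normalized margin as a progress measure. Below $p^\alpha$ examples, a perfect network and an almost always wrong one can have identical training logits and asymptotically equal norms. Any success of that measure in this range must therefore depend on further properties of the trajectory. This contrasts with the linear and XOR problems of Glasgow et al. (2023), where a margin close enough to the maximum implies generalization even though classical margin bounds fail.

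We do not analyze training dynamics. Lyu & Li (2020) guarantee only first-order optimality for the margin problem, which does not by itself supply the hypothesis of Theorem 2. Conversely, we do not claim that our counterexamples are stationary points.

## A Construction

Two neurons compute a rank-one product:

$$w_c(u_a+v_b)^2-w_c(u_a-v_b)^2=4u_av_bw_c. \tag{3}$$

The following is the Fourier solution of Gromov (2023) and Mohamadi et al. (2023), restricted to logarithmically many frequencies as in McCracken et al. (2025). Let $J=\lceil8\log p\rceil$.

**Lemma 6.** *If $n$ is a positive multiple of $8J$, some network of width $n$ has weights in $[-1,1]$, logits in $[-n/2,n/2]$, and margin at least $n/4$ on every input. Consequently, for $h\ge8J$ and every training set,*

$$\frac{\Gamma_h}{C\log^2p}\le\gamma_h^*\le8p^{3/r}\Gamma_h. \tag{4}$$

*Proof.* Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\mathbb Z_p$. For $d\ne0$, each $\cos(2\pi\omega_jd/p)$ has mean zero. By Hoeffding's inequality, their sum exceeds $J/2$ with probability at most $e^{-J/8}\le1/p$. So some choice of frequencies makes all $p-1$ sums at most $J/2$.

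The function $\cos(x+y-z)$ is a signed sum of four products of sines and cosines of $x$, $y$ and $z$. By (3), $8J$ neurons with weights in $[-1,1]$ compute $4\sum_j\cos(2\pi\omega_j(a+b-c)/p)$. This has margin at least $2J$ and absolute value at most $4J$. Take $n/(8J)$ copies.

The resulting network has $\bar\gamma\ge\frac14n^{1-3/s}(3p)^{-3/r}$. For the lower bound in (4), take $n=8J$ if $s\le3$ and $n\in[h/2,h]$ otherwise, and pad with zero neurons. For the upper bound, every network satisfies $|f_c(a,b)|\le4\sum_i\|\theta_i\|_r^3\le4R(\theta)^3$. ∎

## B Margin-Based Upper Bounds

### B.1 Background on sampling and compression

Write $\Lambda=\log_2(4hp)$. For input tokens $\tau,\tau'$ and a class $c$, define

$$G(\tau,\tau',c)=\sum_iW_{i\tau}W_{i\tau'}V_{ci}.$$

This tensor has $4p^3$ entries, and $f_c(a,b)=G(a,a,c)+2G(a,b,c)+G(b,b,c)$.

**Lemma 7.** *Consider at most $4p^3$ sums, each of independent centered variables. Suppose each sum has variance at most $\eta^2/(16\Lambda)$, and each summand has absolute value at most $\eta/(16\Lambda)$. Then with probability greater than $1/2$, all the sums lie in $[-\eta,\eta]$.*

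*Proof.* Bernstein's inequality bounds each failure probability by $2e^{-6\Lambda}$, and $8p^3e^{-6\Lambda}<1/2$. ∎

The next lemma is a standard compression argument (Schapire et al., 1998; Arora et al., 2018), with an exceptional set added. For a set $B$ of tokens, let $f^B$ be the predictor that ignores the classes in $B$. Inputs whose label is in $B$ count as errors of $f^B$.

**Lemma 8.** *Fix a family $\mathcal G$ of at most $e^\beta$ tensors, and let $\Delta=\sqrt{(\beta+3p+\log(2/\delta))/(2m)}$. With probability at least $1-\delta$, the following holds for all networks and all token sets $B$. If some $\tilde G\in\mathcal G$ is within $1/20$ of $G$ on all triples of tokens outside $B$, then*

$$L_0(f^B)\le\hat L_1(f)+|B|/p+2\Delta .$$

*Proof.* Let $g$ be the logits formed from $\tilde G$. They are within $1/5$ of $f$ on tokens outside $B$. Let $E_B$ be the set of inputs for which $a$, $b$ or the class $a+b$ is in $B$. It has probability at most $|B|/p$. Let $E_{g,B}$ consist of $E_B$ and all inputs where $g^B$ has margin at most $1/2$.

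By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ two things hold for all $g$ and $B$. The probability of $E_{g,B}$ exceeds its training frequency by at most $\Delta$, and the training frequency of $E_B$ is at most $|B|/p+\Delta$.

Every error of $f^B$ lies in $E_{g,B}$. On $E_{g,B}\setminus E_B$, the margin of $f$ is at most $1/2+2/5<1$. Combining these facts proves the lemma. ∎

### B.2 Proof of Theorem 1

We may assume $\gamma\le8h$, since otherwise $\hat L_\gamma=1$. Choose a neuron $i$ uniformly. Given $i$, draw sign vectors $\zeta,\zeta',\xi$ with all coordinates independent and with means $W_i,W_i,V_i$. Then $\mathbb E[\zeta\otimes\zeta'\otimes\xi]=G/h$.

Average $k=\lceil800(h/\gamma)^2\log(9p^3)\rceil$ independent copies. By Hoeffding's inequality, the probability that some entry is off by more than $\gamma/(20h)$ is at most $8p^3\exp(-k\gamma^2/(800h^2))<1$. Hence $G/\gamma$ is entrywise within $1/20$ of $h/\gamma$ times some such average. There are at most $2^{5pk}$ averages. Apply Lemma 8 to $f/\gamma$ with $B=\emptyset$. ∎

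### B.3 The bound for finite $r$

**Theorem 9.** *Let $(r,s)$ be admissible, $K\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose*

$$m\ge(K\Lambda/\epsilon)^Cp^\alpha+C\epsilon^{-2}\log(2/\delta).$$

*With probability at least $1-\delta$, every network of width $h$ with $\bar\gamma(\theta)\ge\Gamma_h/K$ has $L_0(f)\le\epsilon$.*

Theorem 2 follows from this and (4).

*Proof.* Write $X\lesssim Y$ if $X\le(K\Lambda/\epsilon)^{O(1)}Y$. Rescale $\theta$ so that $q_{\min}=1$. Then $\hat L_1(f)=0$, and (1) and (2) give

$$\|\theta\|_{r,\bar s}^3\le R(\theta)^3\le Kp^{3/r}. \tag{5}$$

*Step 1: separate the scales.* Sort the neurons by decreasing $\|\theta_i\|_r$. For each power of two $N\le h$, let $I_N$ contain the neurons with ranks in $[N,2N)$. They satisfy $\|\theta_i\|_r\le\|\theta\|_{r,\bar s}N^{-1/\bar s}$.

Within each neuron, sort the entries of $W_i$ by decreasing magnitude. Write $W_i=\sum_nW_i^{(n)}$, where $n\le 2p$ runs over powers of two and $W_i^{(n)}$ keeps the ranks in $[n,2n)$. This vector has at most $n$ nonzero entries, each of magnitude at most $\|\theta_i\|_rn^{-1/r}$. Split $V_i$ in the same way.

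Then $G$ is a sum of at most $\Lambda^4$ blocks

$$\sum_{i\in I_N}W_i^{(n_1)}\otimes W_i^{(n_2)}\otimes V_i^{(n_3)}.$$

In such a block, every entry of every term has magnitude at most

$$A=Kp^{3/r}N^{-3/\bar s}(n_1n_2n_3)^{-1/r}.$$

*Step 2: remove crowded tokens.* For each pair $(N,n_1)$, set

$$L=\frac{2\Lambda^2Nn_1}{\epsilon p}.$$

Put an input token in $B$ if, for some pair, it lies in the support of $W_i^{(n_1)}$ for more than $L$ neurons $i\in I_N$. These supports have total size at most $Nn_1$, and there are at most $\Lambda^2$ pairs. Thus $|B|\le\epsilon p/2$. No class is in $B$, so $f^B=f$.

At any triple outside $B$, at most $L$ terms of a block are nonzero. We approximate each block on these triples to within $\eta=1/(40\Lambda^4)$. Transposing the first two indices if necessary, we may assume $n_1\le n_2$.

*Step 3: subsample.* If $L<1$ or $AL\le\eta$, replace the block by zero. Otherwise keep each term independently with probability

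$$\pi=\min\{1,\ 16\Lambda A^2L/\eta^2\},$$

and multiply the kept terms by $1/\pi$.

If $\pi=1$ there is no error. If $\pi<1$, the error at a triple outside $B$ has variance at most $LA^2/\pi=\eta^2/(16\Lambda)$. Its summands are bounded by

$$\frac A\pi=\frac{\eta^2}{16\Lambda AL}\le\frac\eta{16\Lambda}.$$

By Lemma 7 and Markov's inequality, some outcome has error at most $\eta$ at all these triples and keeps at most $2\pi N$ terms.

*Step 4: count the kept entries.* Since $\kappa\le2$, we have $\min(1,x)\le x^{\kappa/2}$. Since also $L\ge1$ and $\bar r\le2$, it follows that $\pi\lesssim A^\kappa L^{\kappa/\bar r}$. Therefore

$$\pi N\lesssim N^{1-\kappa(3/\bar s-1/\bar r)}\;p^{3\kappa/r}(n_1n_2n_3)^{-\kappa/r}\Big(\frac{n_1}{2p}\Big)^{\kappa/\bar r}.$$

The exponent of $N$ is zero by (1). Because $n_1\le2p$ and $\bar r\le r$, the last factor is at most $(n_1/2p)^{\kappa/r}$. Hence

$$\pi N\lesssim p^{2\kappa/r}(n_2n_3)^{-\kappa/r}.$$

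The three factors of a kept term have at most $3\max(n_2,n_3)$ nonzero entries in total. Since $\kappa\le r$, the number of entries kept in the block is

$$\lesssim p^{2\kappa/r}\max(n_2,n_3)^{1-\kappa/r}\lesssim p^{1+\kappa/r}=p^\alpha .$$

*Step 5: round.* Each kept term has entries of magnitude at most $A/\pi\le Kp^3$. Rescale its three factors to have equal sup norms, which are then at most $Kp$. Round their entries toward zero to multiples of $\eta/(3hK^2p^2)$. This changes each term by at most $\eta/h$, and each block by at most $\eta$. The total error outside $B$ is now at most $2\eta\Lambda^4=1/20$.

The approximation is a sum of at most $h\Lambda^4$ rank-one terms. Their factors have $\lesssim p^\alpha$ nonzero entries in total, all on a fixed grid in $[-Kp,Kp]$. Specifying the position and value of one entry takes $\lesssim1$ bits. So the approximation belongs to a fixed family with $\beta\lesssim p^\alpha$. Lemma 8 gives $L_0(f)\le\epsilon/2+2\Delta\le\epsilon$. ∎

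### B.4 Excluding heavy classes

For a token $\tau$, let $x_\tau\in\mathbb R^h$ be its column of $W$ or its row of $V$. Call $\tau$ *heavy* if $\|x_\tau\|_r^r>2\|\theta\|_{r,r}^r/(\epsilon p)$. At most $\epsilon p/2$ tokens are heavy.

**Theorem 10.** *Let $1\le r=s<\infty$, $K\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose*

$$m\ge(K\Lambda/\epsilon)^Cp+C\epsilon^{-2}\log(2/\delta).$$

*With probability at least $1-\delta$, every network of width $h$ with $\bar\gamma(\theta)\ge\Gamma_h/K$ has error at most $\epsilon$ when its heavy classes are ignored.*

*Proof.* Rescale so that $q_{\min}=1$, and let $B$ be the set of heavy tokens. We have $\|x_\tau\|_3\le h^{1/\bar s-1/r}\|x_\tau\|_r$. So for $\tau\notin B$, (5) gives $\|x_\tau\|_3^3\le U:=K(2/\epsilon)^3$.

Divide these vectors by $U^{1/3}$, so that they lie in the $\ell_3$ unit ball, and set $\eta=1/(100U)$. It suffices to approximate every sum $\sum_ix_{\tau i}x_{\tau'i}x_{ci}$ to within $5\eta$. First round all entries toward zero to multiples of $\eta/(3h)$, which changes each sum by at most $\eta$.

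We now use a three-factor version of the threshold sampling that Daliri et al. (2024) analyze for inner products. Let $k=16\Lambda/\eta^4$, and draw independent $\xi_i$ uniform on $[0,1]$. Store the entry $x_{\tau i}$ if $\xi_i<k|x_{\tau i}|^3$. The expected number of stored entries is at most $3pk$.

Fix a triple. Let $P_i$ be the product of its three entries at neuron $i$, and let $\mu_i$ and $M_i$ be their smallest and largest magnitudes. Call $i$ *balanced* if $\mu_i\ge\eta M_i>0$. The other indices contribute at most $\eta\sum_iM_i^3\le3\eta$ in absolute value.

All three entries are stored with probability $\pi_i=\min(1,k\mu_i^3)$. Estimate the balanced part by summing $P_i/\pi_i$ over the balanced indices for which this happens. The estimate is unbiased and can be computed from the stored entries alone. For a balanced index with $\pi_i<1$,

$$\frac{|P_i|}{\pi_i}\le\frac{M_i^2}{k\mu_i^2}\le\frac{\eta^2}{16\Lambda}.$$

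Hölder's inequality gives $\sum_i|P_i|\le1$, so the variance is also at most $\eta^2/(16\Lambda)$.

By Lemma 7 and Markov's inequality, some outcome stores at most $6pk$ entries and has sampling error at most $\eta$ on every triple outside $B$. The total error is at most $5\eta$. The possible lists of stored entries define a family with $\beta\lesssim p$, and Lemma 8 completes the proof. ∎

## C Lower Bounds

Both constructions use the same description of the unseen inputs. Given $k\le p$, split the first-input tokens into $k$ groups of size at most $2p/k$. Let $j(a)$ be the group of $a$. Define $z(b)\in\{0,1\}^k$ by setting $z_j(b)=0$ exactly when some training input $(a,b)$ has $j(a)=j$. Call $(a,b)$ *free* if $z_{j(a)}(b)=1$.

**Lemma 11.** *No training input is free. At most a fraction $2m/(kp)$ of all inputs are not free.*

*Proof.* The first claim is immediate. For the second, each training example makes at most $2p/k$ inputs non-free. ∎

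### C.1 Proof of Theorem 3

Take the network of Lemma 6 with $n\in[h/5,h/4]$ neurons. Its margin is at least $h/20$, and any two of its logits differ by at most $h/4$.

Let $k$ be the power of two in $(\frac14\log_2p,\frac12\log_2p]$, and put $T=k2^k\le\frac12\sqrt p\log_2p$. Assign a distinct class $c(j,z)$ to each pair $(j,z)\in[k]\times\{0,1\}^k$. Let $H$ and $H'$ be Hadamard matrices of orders $k$ and $2^k$. For each pair of rows $(l,l')$, add the two neurons in (3) with

$$u_a=H_{l,j(a)},\qquad v_b=H'_{l',z(b)},\qquad w_{c(j,z)}=z_jH_{lj}H'_{l'z},$$

and with $w_c=0$ for unassigned classes. All weights lie in $[-1,1]$.

By orthogonality, these $2T$ neurons add $4T$ to the logit of class $c(j(a),z(b))$ when $(a,b)$ is free, and change nothing else. Repeat them until they number between $h/2$ and $3h/4$, and pad with zero neurons to width $h$. The added logit is then at least $h$.

The training logits are unchanged. Every free input is predicted to be one of the $T$ assigned classes, and only a fraction $T/p$ of all inputs have such a label. By Lemma 11, the accuracy is at most $2m/(kp)+T/p$, which gives the stated bound. ∎

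### C.2 The construction for finite $r$

**Theorem 12.** *Let $(r,s)$ be admissible, $\epsilon\in(0,1/2)$ and $h\ge p$. Take any training set of size $1\le m\le\epsilon^Cp^\alpha$, and any nonzero $\theta$ of width $h$. By appending at most $\epsilon h$ neurons, one can obtain a network $\theta'$ such that:*

1. *$\theta'$ and $\theta$ have the same logits on every training input;*
2. *$\|\theta'\|_{r,s}\le(1+\epsilon)\|\theta\|_{r,s}$;*
3. *$\theta'$ has error at least $1-\epsilon$.*

*Proof.* Let $k$ be the least power of two that is at least $\max\{1,4m/(\epsilon p)\}$. Since $1\le m\le\epsilon^Cp^\alpha$,

$$\frac k{p^{\alpha-1}}\le\max\big\{\epsilon^{C(\alpha-1)/\alpha},\ 8\epsilon^{C-1}\big\}. \tag{6}$$

Recall that $1<\alpha\le2$. For large $C$, (6) gives $k\le\epsilon p/4$, and in particular $1/p\le\epsilon/4$. Write $R=R(\theta)$.

*Step 1: typical logits of $\theta$ are small.* Put $q=\bar s/3\in[1/3,1]$. Admissibility says that $2q\le r$. Suppose that $a,b,c$ are uniform, that $c$ is independent of $a$, and that $c$ is independent of $b$. Subadditivity of $x\mapsto x^q$ and Jensen's inequality give

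$$\begin{aligned}
\mathbb E|f_c(a,b)|^q&\le2\sum_i\mathbb E|V_{ci}|^q\big(\mathbb E|W_{ia}|^{2q}+\mathbb E|W_{ib}|^{2q}\big)\\
&\le4\sum_i\big(\|\theta_i\|_rp^{-1/r}\big)^{3q}\le4\big(R^3p^{-3/r}\big)^q.
\end{aligned}$$

For a uniform input $(a,b)$, this applies both to $c=a+b$ and to an independent uniform $c$. Hence some fixed class $c_0$ satisfies

$$\mathbb E|f_{a+b}(a,b)-f_{c_0}(a,b)|^q\le8\big(R^3p^{-3/r}\big)^q.$$

Set $Q=(32/\epsilon)^3R^3p^{-3/r}$. By Markov's inequality, $f_{a+b}-f_{c_0}<Q$ on all but a fraction $\epsilon/4$ of inputs.

*Step 2: the modification.* We add $Qz_{j(a)}(b)$ to the logit of $c_0$. By Lemma 11, this leaves the training logits unchanged, and at most a fraction $\epsilon/2$ of inputs are not free. A free input is misclassified unless $f_{a+b}-f_{c_0}\ge Q$ or $a+b=c_0$. The accuracy is therefore at most $\epsilon/2+\epsilon/4+1/p\le\epsilon$. This gives claims 1 and 3. It remains to implement the modification with small norm.

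*Step 3: a cheap factorization.* We claim that $z_{j(a)}(b)=\sum_{l=1}^ku_a^lv_b^l$ for vectors satisfying

$$\frac1k\sum_l\|u^l\|_r\|v^l\|_r\le2\sqrt r\;p^{2/r}k^{-1/\bar r}. \tag{7}$$

If $r\le2$, let $u^l$ be the indicator of group $l$, and let $v_b^l=z_l(b)$. Then $\|u^l\|_r\le(2p/k)^{1/r}$ and $\|v^l\|_r\le p^{1/r}$, which gives (7).

If $r>2$, take a Hadamard matrix $H$ of order $k$ and independent uniform signs $\xi_j$, and set

$$u_a^l=\xi_{j(a)}H_{l,j(a)},\qquad v_b^l=\frac1k\sum_j\xi_jH_{lj}z_j(b).$$

Orthogonality gives the required sum for every choice of signs, and $\|u^l\|_r=p^{1/r}$. Khintchine's inequality gives $\mathbb E|v_b^l|^r\le(r/k)^{r/2}$, so $\mathbb E\|v^l\|_r\le p^{1/r}\sqrt{r/k}$. Some choice of signs therefore satisfies (7).

*Step 4: the cost.* Implement each product $Qu_a^lv_b^l\mathbf 1[c=c_0]$ by (3), after rescaling its three factors to have equal $\ell_r$ norms. Each of the two neurons then has $\ell_r$ norm at most $2(Q\|u^l\|_r\|v^l\|_r)^{1/3}$. Let $\psi$ be the resulting $2k$ neurons. By (7) and concavity of $x\mapsto x^{\bar s/3}$,

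$$\|\psi\|_{r,\bar s}^3\le128\sqrt r\;Q\,p^{2/r}k^{3/\bar s-1/\bar r}=128\sqrt r\,\Big(\frac{32}\epsilon\Big)^3R^3\Big(\frac k{p^{\alpha-1}}\Big)^{1/\kappa}.$$

By (6), for large $C$ we get $\|\psi\|_{r,\bar s}\le\epsilon^2R/2$. Also $2k\le\epsilon h/2$. If $s\le3$, then $\bar s=s$ and $R=\|\theta\|_{r,s}$, so appending $\psi$ proves claim 2.

If $s>3$, put $N=\epsilon h/2$. Replace each nonzero $\psi_i$ by

$$d_i=\big\lceil N\|\psi_i\|_r^3/\|\psi\|_{r,3}^3\big\rceil$$

copies of $d_i^{-1/3}\psi_i$. By homogeneity, the function is unchanged. There are at most $N+2k\le\epsilon h$ copies, each of $\ell_r$ norm at most $N^{-1/3}\|\psi\|_{r,3}$. Their joint $(r,s)$ norm is at most

$$h^{1/s}(\epsilon h/2)^{-1/3}\cdot\frac{\epsilon^2R}2\le\epsilon\|\theta\|_{r,s}.$$

The triangle inequality gives claim 2. ∎

Apply Theorem 12 to the Fourier solution of width $\lfloor h/2\rfloor$ and pad with zeros. For large $p$ and every $h\ge2p$, this gives a network of width $h$ with $\bar\gamma=\Omega(\Gamma_h/\log^2p)$ and error at least $1-\epsilon$. So the exponent in Theorem 9 is optimal at every width $2p\le h\le\mathrm{poly}(p)$.

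To come within a factor $1-o(1)$ of the maximum, we must account for the margin that the appended neurons could otherwise have gained.

**Corollary 13.** *Let $(r,s)$ be admissible, $p$ sufficiently large, and $h_0\ge2p$ an integer. Take any training set of size $m\le p^\alpha/\log^Cp$. For all but a fraction $O(1/\log p)$ of the widths $h\in(h_0,2h_0]$, some network of width $h$ satisfies*

$$\bar\gamma(\theta)\ge\Big(1-\frac2{\log p}\Big)\gamma_h^*\qquad\text{and}\qquad L_0(f)\ge1-\frac1{\log^3p}.$$

*Proof.* Let $\epsilon=\log^{-3}p$ and $d=\lceil2\epsilon h_0\rceil$, so that $h_0-d\ge h_0/2\ge p$. Apply Theorem 12 to a maximizer of width $h-d$, and pad to width $h$. The result has the stated error, and normalized margin at least $(1+\epsilon)^{-3}\gamma_{h-d}^*$.

The sequence $\gamma_h^*$ is nondecreasing in $h$, and (4) gives $\log(\gamma_{2h_0}^*/\gamma_{h_0-d}^*)=O(\log p)$. By telescoping,

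$$\sum_{h_0<h\le2h_0}\log\frac{\gamma_h^*}{\gamma_{h-d}^*}\le d\cdot O(\log p)=O\Big(\frac{h_0}{\log^2p}\Big).$$

The summands are nonnegative, so all but $O(h_0/\log p)$ of them are at most $1/\log p$. For these widths, $\bar\gamma(\theta)/\gamma_h^*\ge(1+\epsilon)^{-3}e^{-1/\log p}\ge1-2/\log p$. ∎
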